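# Stable numbers of extremal points in multivariate polynomial Chebyshev approximation

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We are concerned with the following problem. Let $B\subset R^m$ be a compact set with nonempty interior, and let $P_d$ be the space of real polynomials in $m$ variables of total degree at most $d$, where $m,d\ge1$. Its dimension is $n=\binom{m+d}{d}$. Given a twice continuously differentiable function $f$, a best approximation is a $p\in P_d$ with

$$\|f-p\|\le\|f-q\|,\qquad q\in P_d, \tag{1.1}$$

in the maximum norm on $B$. The points of $B$ at which $|f-p|=\|f-p\|$ are its extremal points.

For $m=1$ there are at least $n+1$ extremal points. Hettich [10] devised a Newton method which also works if their number $r$ is smaller. He closed his paper with the observation, based on results of Wetterling, that $r<n+1$ appears to be the usual situation for $m>1$. The number $r$ has to be chosen before his equations can be written down. We ask how far below $n+1$ it can lie, and which values have to be reckoned with.

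Some restriction is needed, since $d+2$ alternating extremal points on a line already certify optimality. The appropriate one is that the solution be unique and remain so when $f$ is perturbed. Call an integer $r$ *stable* if there is a nonempty $C^2$-open set of functions each of which has exactly one best approximation, with exactly $r$ extremal points.

In Section 3 we show that the stable numbers are precisely the integers

$$\rho(m,d)\le r\le n+1, \tag{1.2}$$

where $\rho(m,d)$ does not depend on $B$. They are also the values of $r$ for which Hettich's Newton matrix can be nonsingular at a solution of (1.1) with positive multipliers. In Section 4 we determine $\rho$ for $m\le2$, for $d\le2$, and for $m=3$ with $d$ even. In particular,

$$\rho(2,d)=\Big\lfloor\frac{d+2}2\Big\rfloor\Big\lfloor\frac{d+5}2\Big\rfloor,\qquad \rho(3,2k)=2\binom{k+3}3 . \tag{1.3}$$

Each extremal point supplies $m+1$ equations, so counting suggests $\rho\approx n/(m+1)$. By (1.3) this is wrong in the plane, where $\rho\sim n/2$. It is also wrong for $m=1$ and for $d\le2$. The main result, proved in Sections 5 and 6, is that there are no other exceptions:

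$$\frac{(m+1)\,\rho(m,d)}{n}\to1\qquad\text{as } n\to\infty\text{ with } m\ge3,\ d\ge3. \tag{1.4}$$

That differentiability restricts non-uniqueness is known from Collatz [5] and Rivlin and Shapiro [12]; see also [14] and the survey [9]. Sets certifying optimality (extremal signatures) were constructed in [8,15]. Bounds for minimal dependent sets of points in terms of the dimension of their span, with no uniqueness requirement, are given in [11]. By the Alexander–Hirschowitz theorem [1], for $d\ge3$ about $n/(m+1)$ points in general position suffice to determine a polynomial from its values and gradients. Such points, however, never certify optimality. The difficulty in (1.4) is to obtain both properties with asymptotically no additional points. I know of no earlier treatment of the stable numbers. Ideas taken from elsewhere are credited where they are used.

**2. Notation.** A *rule* $(Z,\lambda)$ consists of distinct nodes $Z=\{x^1,\dots,x^r\}\subset R^m$, $r\ge1$, and nonzero real weights $\lambda_1,\dots,\lambda_r$. For a finite-dimensional space $V$ of polynomials we write

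| | |
|---|---|
| $\Psi(Z,\lambda)$ | the functional $q\mapsto\sum_j\lambda_jq(x^j)$ on $V$ |
| $V(Z)$ | the space of $q\in V$ with $q=0$ and $\nabla q=0$ on $Z$ |
| $h(i)$, $h_Z(i)$ | the dimension of the restriction of $P_i$ to $Z$ |
| $\Lambda$ | the space of $\mu\in R^r$ with $\sum_j\mu_jq(x^j)=0$ for all $q\in P_d$ |
| $\nu$ | the *defect* $\dim\Lambda=r-h(d)$ |

The rule is *null* for $V$ if $\Psi(Z,\lambda)=0$, and *regular* for $V$ if $V(Z)=\{0\}$. Unless stated otherwise, $V=P_d$. A null rule with $\nu=1$ is *primitive*; it has at most $n+1$ nodes. Further, we denote by

| | |
|---|---|
| $\kappa(m,d)$ | the least number of nodes of a regular null rule |
| $\rho(m,d)$ | the least number of nodes of a regular primitive null rule |

Any $n+1$ points in general position carry a regular primitive null rule, so $\kappa\le\rho\le n+1$. For $d<0$ we put $P_d=\{0\}$ and $\kappa(m,d)=0$.

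Functions $f$ belong to $C^2(R^m)$. Neighbourhoods refer to the maximum over $B$ of the derivatives of order at most two.

The derivative of $\Psi$ with respect to nodes and weights is

$$\Psi'(v,\lambda')\,q=\sum_j\big(\lambda_j'q(x^j)+\lambda_j\,v_j\cdot\nabla q(x^j)\big). \tag{2.1}$$

Its range is the annihilator of $V(Z)$ in $V^*$. Thus a rule is regular if and only if $\Psi'$ is onto, and regularity survives small perturbations.

Two elementary facts will be used repeatedly. If a polynomial $w$ has no zero on $Z$, then dividing $\lambda_j$ by $w(x^j)$ turns a regular null rule for $V$ into one for $wV$. For finite $T\subset R$, the divided difference weights

$$c_t=\prod_{s\in T,\ s\ne t}(t-s)^{-1},\qquad t\in T, \tag{2.2}$$

annihilate the polynomials of degree at most $|T|-2$.

**3. Conditions for stable numbers.** We use the classical characterization [13]: if $\|f-p\|>0$, then $p$ is a best approximation if and only if there is a null rule whose nodes are extremal points and whose weights have the signs of $f-p$.

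**Theorem 3.1.** Suppose that every function in an open neighbourhood $U$ of $f$ has a unique best approximation. Let $p$ be that of $f$, and assume $\delta=\|f-p\|>0$. Then the extremal points include the nodes $Z$ of a regular primitive null rule, and some $g\in U$ has exactly the extremal set $Z$.

*Proof.* Take a rule $(Z,\lambda)$ as in the characterization with the fewest nodes. It is primitive. Otherwise we could move $\lambda$ in $\Lambda$, in a direction not proportional to $\lambda$, until a first weight vanishes.

Put $\varphi(x)=\prod_j|x-x^j|^2$ and $g=p+(1-\varepsilon\varphi)(f-p)$. For small $\varepsilon>0$ we have $g\in U$ and $|g-p|\le\delta(1-\varepsilon\varphi)$ on $B$, while $g=f$ on $Z$. Hence $p$ is the best approximation to $g$, with extremal set $Z$.

If $q\in P_d(Z)$, then $|q|\le C\varphi$ on $B$ for some $C$. Therefore $\|g-p-tq\|\le\delta$ for small $t$, and uniqueness gives $q=0$. ∎

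**Theorem 3.2.** If there is a regular primitive null rule with $r$ nodes, then $r$ is stable.

*Proof.* After an affine change of the rule, its nodes lie in the interior of $B$. Let $\sigma_j=\operatorname{sign}\lambda_j$ and normalize $\sum\sigma_j\lambda_j=1$. Using disjoint bumps, choose a smooth $f_0$ with $f_0(x^j)=\sigma_j$, with $|f_0|<1$ elsewhere, and with $\sigma_jH_j$ negative definite, where $H_j$ is the Hessian of $f_0$ at $x^j$.

Consider the following equations for $p,\delta,x^j,\lambda_j$:

$$\Psi(Z,\lambda)=0,\quad\sum_j\sigma_j\lambda_j=1,\quad (f-p)(x^j)=\sigma_j\delta,\quad\nabla(f-p)(x^j)=0. \tag{3.1}$$

For $f=f_0$ they are solved by $p=0$, $\delta=1$ and the given rule. We check that the Jacobian is nonsingular there, following [10, Theorem 5.1]. A vector $(\xi,\delta',v,\lambda')$ in its kernel satisfies

$$\Psi'(v,\lambda')=0,\quad\sum_j\sigma_j\lambda_j'=0,\quad-\xi(x^j)=\sigma_j\delta',\quad H_jv_j=\nabla\xi(x^j).$$

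Summing the third equation with the weights $\lambda_j$ gives $\delta'=0$, so $\xi=0$ on $Z$. The first equation, applied to $\xi$, now reads $\sum\lambda_jv_j^TH_jv_j=0$. Hence $v=0$ and $\nabla\xi=0$ on $Z$, and regularity gives $\xi=0$. Finally $\lambda'\in\Lambda=R\lambda$, and the second equation gives $\lambda'=0$.

By the implicit function theorem, (3.1) has a solution depending continuously on $f$ near $f_0$. Its rule is still regular and has the signs $\sigma_j$. Take fixed small balls about the original nodes. For $f$ close to $f_0$, the function $\sigma_j(f-p)$ is positive and strictly concave on the $j$-th ball, and $|f-p|<\delta$ on the rest of $B$. Thus $p$ is a best approximation with exactly the extremal points $x^1,\dots,x^r$.

If $p+q$ is also best, then $\sigma_jq(x^j)\ge0$ for all $j$. As the rule is null, $q=0$ on $Z$. The nodes are then interior extrema of $f-p-q$, so $\nabla q=0$ on $Z$. Hence $q=0$. ∎

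For interior extremal points, (3.1) is the system of [10, Section 4], with multipliers $u^j=\sigma_j\lambda_j$. So the Newton matrix (4.9) of [10] is nonsingular for all $f$ near $f_0$. Conversely, consider any solution of (1.1) with positive multipliers in the setting of [10], boundary points being allowed. A nonzero $q\in P_d(Z)$ gives a kernel vector of that matrix which changes only $p$. A nonzero $\mu\in\Lambda$ with $\sum\sigma_j\mu_j=0$ gives one which changes only the multipliers. Nonsingularity therefore forces the rule to be regular and primitive.

The next lemma will fill the range (1.2), and will also allow us to disregard primitivity in the constructions.

**Lemma 3.3.** If there is a regular null rule with $r\le n$ nodes and defect $\nu$, then there is one with $r+1$ nodes and defect at most $\max(1,\nu-1)$.

*Proof.* By (2.1), the regular null rules with $r$ ordered nodes form a manifold. Those of least defect form an open subset $M$, and we may assume that this defect is $\nu$. For a rule in $M$ let $I=\{q\in P_d\mid q=0\text{ on }Z\}$. This space depends continuously on the rule and has dimension $n-r+\nu\ge\nu$.

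First, we show that the rule can be chosen so that

$$\text{for each }j\text{ there is a }q\in I\text{ with }\nabla q(x^j)\ne0. \tag{3.2}$$

The set on which this fails for a given $j$ is closed in $M$, so it suffices to show that it has no interior. Suppose it fails for $j=1$ on an open set, and consider there the projection $\pi$ onto $(x^2,\dots,x^r)$. The kernel of $\pi'$ consists of the $(v_1,\lambda')$ with

$$\lambda_1v_1\cdot\nabla q(x^1)+\sum_j\lambda_j'q(x^j)=0,\qquad q\in P_d .$$

The first term vanishes on $I$. So for every $v_1$ there are solutions $\lambda'$, forming an affine space of dimension $\nu$. Hence $\pi$ has constant rank, and $x^1$ is a submersion on its fibres. Thus $x^1$ can be moved through an open set, the other nodes being fixed, while the rule stays null. Every $q\in P_d$ vanishing at $x^2,\dots,x^r$ then vanishes on an open set. This is impossible, as $r-1<n$.

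Fix a rule satisfying (3.2). For $\mu\in\Lambda$ define $\Phi_\mu:(R^m)^r\to I^*$ by

$$(\Phi_\mu v)\,q=\sum_j\mu_j\,v_j\cdot\nabla q(x^j).$$

By regularity, $\Phi_\lambda$ is onto. Let $\varepsilon_y\in I^*$ be evaluation at $y$. Choose $y$ with $\varepsilon_y\ne0$, and $v$ with $\Phi_\lambda v=\varepsilon_y$. For a suitable $\lambda'$, the functional $\Psi'(v,\lambda')$ is evaluation at $y$ on all of $P_d$. Since $\Psi'$ is onto, there is a smooth curve of rules, starting at the given one, with

$$\sum_j\lambda_j(t)\,q(x^j(t))=t\,q(y)\quad(q\in P_d),\qquad x^j(t)=x^j+tv_j+O(t^2).$$

For small $t\neq0$, adjoining $y$ with weight $-t$ gives a regular null rule with $r+1$ nodes. Its defect is at most that of $Z\cup\{y\}$, which is $\nu$. This settles the case $\nu=1$.

Let $\nu\ge2$, and suppose that the defect equals $\nu$ for all such $y,v$ and all small $t$. Then the spaces of null weights converge to $\Lambda\times\{0\}$. So every $(\mu,0)$ with $\mu\in\Lambda$ is a limit of null weights $(\mu(t),\alpha(t))$. Apply these to $q\in I$, divide by $t$, and let $t\to0$. We obtain

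$$\Phi_\lambda v=\varepsilon_y\ne0\quad\Longrightarrow\quad\Phi_\mu v\in R\,\varepsilon_y. \tag{3.3}$$

The $\varepsilon_y$ span $I^*$, which has dimension at least two. If $\Phi_\lambda w=0$, then (3.3) for $v$ and $v+w$ shows that $\Phi_\mu w$ lies on every line $R\varepsilon_y$, so $\Phi_\mu w=0$. Hence $\Phi_\mu=A\Phi_\lambda$ for a linear map $A$ having all nonzero $\varepsilon_y$ as eigenvectors.

Thus $R^m$ is the union of the finitely many algebraic sets $\{y\mid A\varepsilon_y=c\,\varepsilon_y\}$, with $c$ a real eigenvalue of $A$. One of them must be $R^m$. Then $A$ is multiplication by $c$, so $\Phi_{\mu-c\lambda}=0$, and (3.2) gives $\mu=c\lambda$. This contradicts $\nu\ge2$. ∎

**Theorem 3.4.** The stable numbers are exactly $\rho(m,d),\dots,n+1$. Moreover, if all functions near $f$ have unique best approximations, then that of $f$ has at least $\rho(m,d)$ extremal points.

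*Proof.* If $\|f-p\|=0$, every point of $B$ is extremal. Otherwise Theorem 3.1 applies, and gives the second assertion. Together with Theorem 3.2 it also shows that $r$ is stable if and only if there is a regular primitive null rule with $r$ nodes. Now use Lemma 3.3 with $\nu=1$. ∎

**4. Lower bounds and exact values.** In this section $k=\lfloor d/2\rfloor$ and $k'=d-k$. The argument for (4.1) below is familiar from cubature and from Cayley–Bacharach theory (cf. [6]).

**Lemma 4.1.** A regular null rule with $r$ nodes satisfies

$$h(i)+h(d-i)\le r\quad(0\le i\le d),\qquad h(i)=\dim P_i\quad(0\le i\le k), \tag{4.1}$$

$$n\le(m+1)\,h(d-1). \tag{4.2}$$

Consequently

$$\kappa\ge2\binom{m+k}m,\qquad\kappa\ge\frac n{m+1}+m+1\quad\text{if }d\ge2, \tag{4.3}$$

$$\rho\le2\kappa-\frac n{m+1}. \tag{4.4}$$

*Proof.* The restrictions of $P_i$ and $P_{d-i}$ to $Z$ are orthogonal for the nondegenerate form $\sum\lambda_ja_jb_j$ on $R^r$. If $q\in P_k$ vanishes on $Z$, then $q^2\in P_d(Z)$. This proves (4.1).

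The $m+1$ polynomials $d\cdot q-x\cdot\nabla q$ and $\partial q/\partial x_i$ lie in $P_{d-1}$, and by regularity their values on $Z$ determine $q$. This proves (4.2). Taking $i=k$ and $i=1$ in (4.1) gives (4.3).

For a regular null rule with $\kappa$ nodes we have $\rho\le\kappa+\nu-1$. This is trivial if the right side exceeds $n$, and follows from repeated use of Lemma 3.3 otherwise. By (4.2), $\nu=\kappa-h(d)\le\kappa-n/(m+1)$, which gives (4.4). ∎

We now construct rules by means of symmetric functions. This device is used for Gaussian cubature in [2], and the nodes form two natural lattices in the sense of [4].

Let $e:R^m\to R^m$ be the map whose components are the elementary symmetric functions, and let $\Delta(t_1,\dots,t_m)=\prod_{i<j}(t_i-t_j)$. Take disjoint sets $A,A'\subset R$ with $|A|=k+m$ and $|A'|=k'+m$. Let $c_t$ be the weights (2.2) of $T=A\cup A'$. The nodes are the points $e(J)$, where $J$ runs through the $m$-element subsets of $A$ and of $A'$. The weights are

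$$\lambda_J=\Delta(J)^2\prod_{t\in J}c_t\quad(J\subset A),\qquad\lambda_J=(-1)^{m+1}\Delta(J)^2\prod_{t\in J}c_t\quad(J\subset A'). \tag{4.5}$$

**Lemma 4.2.** The rule (4.5) is a primitive null rule with $\dim P_k+\dim P_{k'}$ nodes, and $h(k')=\dim P_{k'}$. It is regular if $m=3$ or $d=2$.

*Proof.* For univariate $g$ of degree at most $|T|-2=d+2m-2$ we have $\sum_Ac_tg(t)=-\sum_{A'}c_tg(t)$. For $q\in P_d$, the polynomial $G=\Delta^2\cdot(q\circ e)$ has at most this degree in each variable. Hence

$$\sum_{t\in A^m}c_{t_1}\cdots c_{t_m}G(t)=(-1)^m\sum_{t\in A'^m}c_{t_1}\cdots c_{t_m}G(t).$$

Since $G$ is symmetric and vanishes when two arguments agree, the rule is null.

Put $\ell_t(x)=t^m-x_1t^{m-1}+\dots+(-1)^mx_m$, so that $\ell_t(e(J))=\prod_{s\in J}(t-s)$. For $J\subset A$ let $L_J=\prod_{t\in A\setminus J}\ell_t\in P_k$. Among the nodes coming from $A$, it is nonzero only at $e(J)$, and it is nonzero at all nodes coming from $A'$. Define $L_{J'}\in P_{k'}$ for $J'\subset A'$ in the same way.

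These polynomials show that the two sets of nodes are unisolvent for $P_k$ and $P_{k'}$ respectively. Further, $L_JL_{J'}\in P_d$ is nonzero at exactly the two nodes $e(J)$ and $e(J')$. So if one component of a vector in $\Lambda$ vanishes, all do. Hence $\nu=1$.

Let $q\in P_d(Z)$. If $d=2$, the components of $\nabla q$ lie in $P_1$ and vanish on a set unisolvent for $P_1$. Thus $q$ is constant, and $q=0$.

Let $m=3$, and let $s\ne t$ belong to the same one of the sets $A,A'$. The polynomial $u\mapsto q(e(s,t,u))$ has a double zero at each remaining element of that set. There are at least $k+1$ such elements and $2k+2>d$, so it vanishes identically. Now among any three distinct elements of $T$, two belong to the same set. Hence $\Delta\cdot(q\circ e)$ vanishes on all of $T^3$. Its degree in each variable is at most $d+2<|T|$, so it is zero. As the range of $e$ has interior points, $q=0$. ∎

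**Theorem 4.3.** We have

$$\rho(1,d)=d+2,\qquad\rho(m,1)=3,\qquad\rho(m,2)=2m+2,$$

$$\rho(2,d)=(k+1)(k'+2),$$

$$2\binom{k+3}3\le\rho(3,d)\le\binom{k+3}3+\binom{k'+3}3 .$$

For even $d$ the last two bounds coincide.

*Proof.* The case $m=1$ is clear. For $d=1$, two points carry no null rule, while three collinear points carry a regular primitive one. The cases $d=2$ and $m=3$ follow from (4.3) and Lemma 4.2.

Let $m=2$. Take a rectangular grid of $a\times b$ points, where $a=k+1$ and $b=k'+2$, with products of divided difference weights. This is a classical signature (cf. [15]). It is null because $(a-1)+(b-1)=d+1$. The monomials $x_1^ix_2^j$ with $i<a$, $j<b$ are independent on the grid, and all but one lie in $P_d$. So the rule is primitive. Since $2a>d$ and $2b>d$, every $q\in P_d(Z)$ vanishes on the $a+b>d$ grid lines, and is zero. Thus $\rho\le ab$. For even $d$, equality follows from (4.3).

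Let $d=2k+1$. We use a common-factor argument of the kind found in the theory of plane point sets (cf. [7]). For any regular null rule we claim that $h(k+1)\ge\dim P_{k+1}-1$. By (4.1) this gives the required bound $r\ge(k+2)^2-1=(k+1)(k+3)$.

If the claim fails, then in homogeneous coordinates two independent forms of degree $k+1$ vanish on $Z$. Write them as $DG_1$ and $DG_2$, with $G_1,G_2$ coprime of degree $s$, where $1\le s\le k+1$. As $\deg D\le k$, the set $Z'$ of nodes at which $D\ne0$ is nonempty by (4.1). The weights $\lambda_jD(x^j)$ on $Z'$ are null in degree $d-\deg D=k+s\ge2s-1$. But $Z'$ lies in the complete intersection $G_1=G_2=0$. Such an intersection, and hence each subset of it, imposes independent conditions on forms of any degree $\ge2s-2$ (see [6]). This is a contradiction. ∎

**5. Raising the dimension.** By Lemma 4.2,

$$\kappa(3,d)\le d^3/24+O(d^2), \tag{5.1}$$

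which is asymptotically the counting bound $n/4$. For $m\ge4$ and large $d$, the rule (4.5) has too few nodes to be regular. We shall instead pass from $m-1$ to $m$ variables with asymptotically no loss. The following lemma allows a rule to be built in stages.

**Lemma 5.1.** Let $(Z,\lambda)$ be null for $V$. Let $(Y,\mu)$ be a regular null rule for a space containing $V(Z)$, with $Y\cap Z=\emptyset$. Then $V$ has a regular null rule with $|Z|+|Y|$ nodes.

*Proof.* Let $\Psi(a),\Theta(b)\in V^*$ be the functionals of the two rules after their nodes and weights have received the increments $a$ and $b$. Let $N\subset V^*$ be the annihilator of $V(Z)$. By (2.1) and the assumptions, $\Psi(0)=0$, the range of $\Psi'(0)$ is $N$, $\Theta(0)\in N$, and $\Theta'(0)$ maps onto $V^*/N$. The map

$$F(t,a,b)=t^{-1}\Psi(ta)+\Theta(b)$$

is polynomial, with $F(0,a,b)=\Psi'(0)a+\Theta(b)$. Choose $a_0$ with $\Psi'(0)a_0=-\Theta(0)$. At $(0,a_0,0)$ the map $F$ vanishes, and its derivative with respect to $(a,b)$ is onto.

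Hence for small $t\ne0$ there is $(a,b)$ near $(a_0,0)$ at which $F=0$ and this derivative is still onto. The rule with functional $\Psi(ta)+t\,\Theta(b)$ has distinct nodes and nonzero weights. It is null, and it is regular because the ranges of $\Psi'(ta)$ and $\Theta'(b)$ span $V^*$. ∎

In the next proof we restrict to hyperplanes and divide by their equations, as in the Horace method (cf. [1]). The additional idea is to put $m$ slightly shifted copies of one rule on $m$ parallel hyperplanes. The normal derivatives at their nodes then account for one further hyperplane.

**Theorem 5.2.** For $m\ge2$ and $d\ge0$,

$$\kappa(m,d)\le m\,\kappa(m-1,d)+\kappa(m,d-m-1). \tag{5.2}$$

*Proof.* Write points of $R^m$ as $(x,y)$ with $x\in R^{m-1}$. Let $Q_i\subset P_i$ consist of the polynomials independent of $y$. Take a regular null rule $(Z_0,\lambda)$ for $Q_d$ in $R^{m-1}$ with $\kappa(m-1,d)$ nodes. For $i=1,\dots,m-1$ let $Z_i=Z_0+\varepsilon u_i$, where $u_i$ is the $i$-th unit vector. With the same weights, these are regular null rules too.

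As $\varepsilon\to0$, the linear map

$$q\mapsto\Big(q(z),\ \frac{q(z+\varepsilon u_i)-q(z)}\varepsilon\Big)_{z\in Z_0,\ 1\le i<m}$$

on $Q_d$ tends to an injective one. Fix $\varepsilon>0$ so small that it is injective and the $Z_i$ are disjoint. Then no nonzero element of $Q_d$ vanishes on $\bigcup Z_i$. This union therefore contains a set $S$ unisolvent for $Q_{d-m}$ (empty if $d<m$).

For $\eta\ge0$ let

$$X_\eta=\bigcup_{i=0}^{m-1}Z_i\times\{i\eta\},\qquad\omega_\eta(y)=\prod_{i=0}^{m-1}(y-i\eta).$$

With the weights $\lambda$ on each layer, $X_\eta$ carries a null rule for $P_d$. Let $S_\eta\subset X_\eta$ be the set lying over $S$, and let $W_\eta$ be the space of $g\in P_{d-m}$ vanishing on $S_\eta$. We claim that

$$P_d(X_\eta)\subset\omega_\eta W_\eta\qquad(\eta>0). \tag{5.3}$$

Indeed, let $q\in P_d(X_\eta)$. By regularity of the rule on $Z_i$, $q$ vanishes on each hyperplane $y=i\eta$. Thus $q=\omega_\eta g$ with $g\in P_{d-m}$. The zeros of $\omega_\eta$ are simple, so $\partial q/\partial y=0$ on $X_\eta$ implies $g=0$ on $X_\eta$.

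For $g\in yP_{d-m-1}$, let $\Pi_\eta g\in Q_{d-m}$ interpolate $g$ on $S_\eta$. The operator $\Pi_\eta$ is polynomial in $\eta$, and $\Pi_0=0$. From $P_{d-m}=Q_{d-m}\oplus yP_{d-m-1}$ we get

$$W_\eta=\{g-\Pi_\eta g\mid g\in yP_{d-m-1}\}. \tag{5.4}$$

If $d\le m$, then $W_\eta=\{0\}$. By (5.3) the rule on $X_\eta$ is regular, and (5.2) holds.

Let $d>m$. Take a regular null rule for $P_{d-m-1}$ with $\kappa(m,d-m-1)$ nodes, translated into the half-space $y>1$. Dividing its weights by $y$ gives a regular null rule for $W_0=yP_{d-m-1}$. By (5.4), (2.1) and the implicit function theorem, it can be perturbed to a regular null rule for $W_\eta$, for some $0<\eta<1/m$, with nodes still in $y>1$. Dividing the weights by $\omega_\eta$ gives a regular null rule for $\omega_\eta W_\eta$, whose nodes lie outside $X_\eta$. In view of (5.3), Lemma 5.1 yields (5.2). ∎

**6. Asymptotic behaviour.** Theorem 5.2 is suited to fixed $m$ and large $d$. For large $m$ we use projective copies of one small rule. The next lemma applies the stationarity argument of Blomenhofer and Casarotti [3, Section 3], who trace it to Ådlandsvik and Nenashev. We include the argument in the form needed here.

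**Lemma 6.1.** Let $(Z,\lambda)$ be any null rule for $P_d$, and let $v=n-\dim P_d(Z)$. Then $\kappa(m,d)\le|Z|\,(n/v+v)$.

*Proof.* Identify $P_d$ with the forms of degree $d$ in $m+1$ variables. The group $G=GL_{m+1}(R)$ acts irreducibly on $P_d^*$. Let $N\subset P_d^*$ be the annihilator of $P_d(Z)$, so that $\dim N=v$. Below, "generic" means outside a proper algebraic subset.

A generic $g\in G$ sends $(1,x^j)$ to $b_j(1,\tilde x^j)$ with $b_j\ne0$. The nodes $\tilde x^j$ with weights $\lambda_jb_j^d$ form a null rule, and the corresponding annihilator is $gN$. For generic $g=(g_1,\dots,g_s)\in G^s$, the $s$ copies are disjoint. Their union is a null rule, and it is regular if

$$N(g)=g_1N+\dots+g_sN$$

equals $P_d^*$.

Let $\phi_s$ be the generic dimension of $N(g)$. Then $K(g)=N\cap N(g)$ has generic dimension $a_s=v+\phi_s-\phi_{s+1}$, which is nondecreasing in $s$.

Suppose that $a_s=a_{s+1}>0$. For generic $(g,g')\in G^s\times G^s$, replace the $g_i$ by the $g_i'$ one at a time. At each step, both spaces $K$ lie in the space $K$ of the combined $(s+1)$-tuple and have the same dimension as it. So they coincide, and $K(g)=K(g')$. Hence a fixed space $K\ne\{0\}$ lies in $N(g)$ for generic $g$. Replacing each $g_i$ by $\gamma^{-1}g_i$ shows the same for $\gamma K$, for any $\gamma\in G$. By irreducibility, finitely many $\gamma K$ span $P_d^*$. Thus $\phi_s=n$.

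Let $s_0=\lfloor n/v\rfloor$. Then $a_{s_0}>0$, since otherwise $\phi_{s_0+1}=(s_0+1)v>n$. The $v+1$ numbers $a_{s_0},\dots,a_{s_0+v}$ lie between $1$ and $v$, so two consecutive ones agree. Hence $\phi_s=n$ for some $s\le s_0+v$. ∎

**Theorem 6.2.** There are an absolute constant $C$, and constants $C_m$ depending only on $m$, such that for all $m\ge3$ and $d\ge3$

$$\frac n{m+1}+m+1\ \le\ \rho(m,d)\ \le\ \frac n{m+1}\Big(1+\min\Big\{\frac{C_m}d,\ \frac C{m^{1/5}}\Big\}\Big). \tag{6.1}$$

In particular, (1.4) holds.

*Proof.* The lower bound is in (4.3). By (4.4), it suffices to prove the upper bounds for $\kappa$.

First, we show by induction on $m\ge3$ that

$$\kappa(m,d)\le\frac{d^m}{(m+1)!}+O(d^{m-1}), \tag{6.2}$$

with a constant depending on $m$. For $m=3$ this is (5.1). For $m\ge4$, iterating (5.2) gives

$$\kappa(m,d)\le m\sum_{0\le i\le d/(m+1)}\kappa\big(m-1,\,d-(m+1)i\big)\le\frac m{m!}\cdot\frac{d^m}{m(m+1)}+O(d^{m-1}),$$

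which is (6.2). Since $n\ge d^m/m!$, the bound with $C_m/d$ follows.

For the other bound let $j=\lfloor m^{1/5}\rfloor$, so that $1\le j\le m-1$. Let $Y\subset R^j$ carry the rule (4.5) of degree three. By Lemma 4.2,

$$|Y|=\tfrac12(j+1)(j+4),\qquad h_Y(2)=\tfrac12(j+1)(j+2).$$

Put $Z=Y\times\{1,\dots,d-2\}\subset R^{j+1}\subset R^m$, and multiply the weights of $Y$ by the divided difference weights in the coordinate $x_{j+1}$. A monomial is annihilated unless its degree is at least $4$ in $x_1,\dots,x_j$ and at least $d-3$ in $x_{j+1}$. So this rule is null for $P_d$.

Products of quadratics in $x_1,\dots,x_j$ with polynomials of degree at most $d-3$ in $x_{j+1}$ show that

$$h_Z(d-1)\ge(d-2)\,h_Y(2)=\frac{j+2}{j+4}\,|Z| .$$

Consider $q=g_0+\sum_{i>j+1}x_ig_i$, where the $m-j$ polynomials $g_0,g_i$ have degree at most $d-1$ and depend only on $x_1,\dots,x_{j+1}$. On $Z$ we have $q=g_0$ and $\partial q/\partial x_i=g_i$. Hence the number $v$ of Lemma 6.1 satisfies

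$$(m-j)\,h_Z(d-1)\le v\le(m+1)|Z|,$$

and that lemma gives

$$\frac{(m+1)\kappa}n\le\frac{j+4}{j+2}\cdot\frac{m+1}{m-j}+\frac{(m+1)^2|Z|^2}n. \tag{6.3}$$

The first term is $1+O(m^{-1/5})$. For the second, note that $|Z|\le5dj^2$. Also $\binom{m+d}d/((d+1)(d+2))$ is nondecreasing in $d$, so comparison with $d=3$ gives $n\ge d^2(m+1)^3/120$. The second term is therefore at most $3000\,j^4/(m+1)=O(m^{-1/5})$, uniformly in $d$. This proves (6.1).

Finally, for any $\varepsilon>0$ the minimum in (6.1) exceeds $\varepsilon$ for only finitely many pairs $(m,d)$. This gives (1.4). ∎

**Numerical example.** Let $m=3$ and $d=4$, so that $n+1=36$. Take $A=\{0,2,4,6,8\}$ and $A'=\{1,3,5,7,9\}$. The nodes of (4.5) are the twenty points

$$(s+t+u,\ st+su+tu,\ stu),\qquad 0\le s<t<u\le9,\quad s\equiv t\equiv u\pmod 2 .$$

Up to a common factor, the weights are $(-1)^s\binom9s\binom9t\binom9u\Delta(s,t,u)^2$. Map these points affinely into the interior of $B$ and form $f_0$ as in Theorem 3.2. Every $f$ near $f_0$ then has a unique best quartic approximation, with ten positive and ten negative extremal points, and Newton's method for (3.1) converges locally. No number below twenty is stable.

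Theorems 3.4 and 4.3 give the following complete ranges of stable numbers.

| | $d=2$ | $d=4$ | $d=10$ | $d=20$ |
|---|---|---|---|---|
| $m=2$ | 6–7 | 12–16 | 42–67 | 132–232 |
| $m=3$ | 8–11 | 20–36 | 112–287 | 572–1772 |

The exact value of $\rho(m,d)$ is not determined here for $m=3$ with odd $d\ge3$, nor for $m\ge4$ with $d\ge3$.
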